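# Clique-Width Characterizes Bounded VC-Dimension of Counting Monadic Second-Order Logic on Hereditary Graph Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the hereditary classes of finite graphs on which every formula of counting monadic second-order logic (CMSO) with vertex parameters has bounded Vapnik-Chervonenkis dimension: they are the classes of bounded clique-width. The sufficiency of this condition goes back to Grohe and Turán. Its necessity was known when the graphs may be equipped with arbitrary vertex colors. We prove necessity for uncolored graphs, using a formula that counts only modulo 2. This settles the counting case of a conjecture of Mählmann. For hereditary classes that exclude a complete bipartite subgraph no counting is needed: every monadic second-order (MSO) formula has bounded VC-dimension on such a class if, and only if, the class has bounded tree-width. The proofs use no excluded grid theorem. Instead, we represent numbers by minimum cuts and define divisibility on them.

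## 1. Introduction

In the logical framework for concept learning, the examples are vertices of a finite graph, and a concept is the set defined by a formula after some vertices have been chosen as parameters. The number of random examples needed to learn such a concept in the PAC model is governed by the *Vapnik-Chervonenkis dimension*, or *VC-dimension*, of the family of definable sets [1]. One would therefore like to know on which classes of graphs every formula of a given logic has bounded VC-dimension.

Grohe and Turán [9] proved that every formula of *monadic second-order logic (MSO)* has bounded VC-dimension on every class of bounded *clique-width*. They also proved a converse for classes closed under taking subgraphs, where the dividing line is bounded tree-width. That converse does not reach the dense classes for which clique-width was designed. The natural assumption for clique-width is that the class is *hereditary*, that is, closed under taking induced subgraphs. Some closure assumption is needed: the 1-subdivisions of complete graphs have unbounded clique-width, but they are too symmetric for any formula to shatter large sets [9, Example 21].

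Later lower bounds break such symmetries by adding colors. Courcelle and Oum [4] showed that MSO with parity defines large grids in suitably colored graphs of large clique-width. Paszke and Pilipczuk [15] deduced that this logic has unbounded VC-dimension on the class of *all colorings* of the graphs from a class of unbounded clique-width. Dawar and Sankaran [5] obtained grids without parity in a range of particular hereditary classes. A lower bound for colorings gives no lower bound for the graphs themselves. A formula can quantify over colorings, but it has no evident way of selecting one.

For first-order logic, Braunfeld and Laskowski [2] proved that colors make no difference on hereditary classes (see also [6]). Mählmann [12] proved the corresponding statement for the order property in MSO and in its counting extension *CMSO*. He conjectured [12, Section 7] that on hereditary classes bounded clique-width is equivalent to bounded VC-dimension of all formulas, also called *dependence*, for these logics.

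We prove this conjecture for CMSO. *On every hereditary class of graphs of unbounded clique-width, some formula of MSO with parity, all of whose parameters are vertices, has unbounded VC-dimension* (Theorem 2). Thus on hereditary classes bounded clique-width is the exact condition for CMSO-definable concepts to be learnable from a number of examples that does not depend on the graph. We also prove the conjecture for plain MSO on hereditary classes that exclude some $K_{t,t}$ as a subgraph (Theorem 3), which extends the converse in [9]. We do not remove parity for all hereditary classes. As noted in [12], doing so would imply Seese's conjecture [17].

The proof does not search for a canonical grid. It relies on the fact that the *value* of a minimum cut is canonical, even when the cut is not. We assign such values to vertices, and we show that they can be compared and tested for divisibility by a formula that guesses its own certificates. What remains is to find graphs in which prescribed values occur. If the neighborhoods of the vertices fall into boundedly many clusters, in a sense measured by connectivity, then a suitable distance takes all the required values. Otherwise we produce the values by deleting vertices.

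Section 2 fixes the terminology and states the results. Section 3 collects facts about ranks and linkages, and Section 4 develops the arithmetic of cuts. The two cases are treated in Sections 5 and 6 and combined in Section 7. Section 8 lists open problems.

## 2. Definability and VC-dimension

Graphs are finite, simple and undirected. We write $V$ for the vertex set of the graph under consideration, $N(v)$ for the set of neighbors of $v$, and $\oplus$ for symmetric difference. The *trace* of $v$ on a set $X$ is $N(v)\cap X$. A graph is *$d$-degenerate* if each of its non-empty subgraphs has a vertex of degree at most $d$. For the definition of clique-width see [9]. We use it only through quoted results.

Formulas of MSO speak about adjacency and quantify over vertices and sets of vertices. CMSO has additional atoms $|X|\equiv i \pmod j$, and $\mathrm{C_2MSO}$ is the fragment with $j=2$. For a formula $\varphi(\bar x,\bar y)$ *whose free variables are all vertex variables*, let
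$$\mathcal C(\varphi,G)=\big\{\{\bar a \mid G\models\varphi(\bar a,\bar b)\}\ \big|\ \bar b\in V^{|\bar y|}\big\}.$$
A set $U$ is *shattered* if every subset of $U$ has the form $C\cap U$ with $C\in\mathcal C(\varphi,G)$. The largest size of a shattered set is $\mathrm{VC}(\varphi,G)$. The formula has *bounded VC-dimension* on a class $K$ if these numbers are bounded for $G\in K$. Free set variables will occur only in auxiliary formulas.

**Theorem 1 (Grohe and Turán [9], Paszke and Pilipczuk [15])** *Every CMSO-formula has bounded VC-dimension on every class of graphs of bounded clique-width. This remains true if the graphs are expanded by a fixed number of unary relations.*

The statement in [9] concerns MSO on relational structures. Its proof goes through ordered binary trees, on which modular counting is MSO-definable. Counting is treated explicitly in [15].

Our results are the following two theorems.

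**Theorem 2** *For every hereditary class $K$ of graphs, the following are equivalent.*

1. *$K$ has bounded clique-width.*
2. *Every CMSO-formula has bounded VC-dimension on $K$.*
3. *Every $\mathrm{C_2MSO}$-formula $\varphi(x,\bar y)$ has bounded VC-dimension on $K$.*

**Theorem 3** *Let $t\ge1$, and let $K$ be a hereditary class of graphs without $K_{t,t}$ as a subgraph. Then every MSO-formula has bounded VC-dimension on $K$ if, and only if, $K$ has bounded tree-width.*

## 3. Ranks and linkages

**3.1. Two rank functions.** With a graph we associate a $V\times V$ matrix $M$ whose entry at $(u,v)$ is non-zero exactly when $uv$ is an edge. We do this in two ways, each with its own logic $\mathrm L$ and constant $d$.

- In the *general setting* all graphs are allowed, $M$ is the adjacency matrix over $\mathrm{GF}(2)$, $\mathrm L=\mathrm{C_2MSO}$, and $d=1$.
- In the *sparse setting* all graphs are $d$-degenerate for a fixed $d\ge1$, the non-zero entries of $M$ are distinct indeterminates over $\mathbb Q$, and $\mathrm L=\mathrm{MSO}$.

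*Everything in Sections 3 to 6 holds in both settings.*

For sets $A,B\subseteq V$, not necessarily disjoint, let $\mathrm{rk}(A,B)$ be the rank of the submatrix $M[A,B]$. In the sparse setting this is the largest size of a partial injection $f$ from $A$ to $B$ with $f(v)\in N(v)$ for all $v$ in its domain. We need five properties.

- **(R1)** $\mathrm{rk}(A,B)=\mathrm{rk}(B,A)$, and this number depends only on $G[A\cup B]$.
- **(R2)** $\mathrm{rk}(A,B)+\mathrm{rk}(A',B')\ge \mathrm{rk}(A\cup A',B\cap B')+\mathrm{rk}(A\cap A',B\cup B')$.
- **(R3)** The vertices of $A$ have at most $2^{\mathrm{rk}(A,B)}$ traces on $B$.
- **(R4)** If $A\cap B=\emptyset$ and the vertices of $A$ have at most $m$ traces on $B$, then $\mathrm{rk}(A,B)\le dm$.
- **(R5)** There is an $\mathrm L$-formula expressing that the rows of $M[A,B]$ are linearly independent.

Property (R1) is clear, and (R2) is the submodular inequality valid for all matrices (see [14]). In the general setting (R3) and (R4) are immediate. For (R5), we say that for every non-empty $A'\subseteq A$ some vertex of $B$ has an odd number of neighbors in $A'$.

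Consider the sparse setting. By König's theorem the non-zero entries of $M[A,B]$ are covered by $i$ rows and $j$ columns with $i+j=\mathrm{rk}(A,B)$. So there are at most $i+2^j\le2^{i+j}$ traces, which gives (R3). Property (R4) holds because $d+1$ matched vertices with the same trace would give a subgraph $K_{d+1,d+1}$.

For (R5) we must express that a total injection $f$ as above exists. The edges $vf(v)$ form a graph of maximum degree at most 2, which has a proper 3-coloring. Given this coloring, $f$ is described by six edge sets, one for each ordered pair of colors of $v$ and $f(v)$. Hence the property is expressible with edge set quantifiers. By a theorem of Courcelle [3], on $d$-degenerate graphs with unary relations every such formula is equivalent to an MSO-formula.

**3.2. Cuts and linkages.** Let $\rho_G(A)=\mathrm{rk}(A,V\setminus A)$. This function is symmetric and submodular, and $\rho_G(A)\le|A|$. For disjoint sets $D,T$ let
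$$\kappa_G(D,T)=\min\{\rho_G(A)\mid D\subseteq A\subseteq V\setminus T\}.$$
We omit $G$ when it is clear. For an induced subgraph $H$, the arguments of $\kappa_H$ are understood to be intersected with $V(H)$.

By submodularity, $\kappa_G(\cdot,T)$ is the rank function of a matroid on $V\setminus T$. For $Y\subseteq V\setminus T$ we have
$$\kappa_G(D\cup Y,T)-\rho_G(Y)\ \le\ \kappa_{G-Y}(D,T)\ \le\ \kappa_G(D,T). \tag{1}$$
The first inequality follows by adding $Y$ to the $D$-side of a minimum cut of $G-Y$, and the second by restricting a minimum cut of $G$.

A *linkage* is a triple $(S,Z,T)$ of pairwise disjoint sets such that $M[S\cup Z,Z\cup T]$ is square and non-singular. Its *order* is $|S|=|T|$, and we say that $S$ and $T$ are *linked*. By (R1), the triple $(T,Z,S)$ is then a linkage as well, and both are linkages in every induced subgraph that contains them. By (R5), being linked is $\mathrm L$-definable.

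The next lemma is a matrix form of the linking theorem of Oum [13], which is modeled on Tutte's linking theorem for matroids. We give a proof that covers both settings.

**Lemma 4**

(a) *If $(S,Z,T)$ is a linkage, then $\rho(A)\ge\big||S\cap A|-|T\cap A|\big|$ for all $A\subseteq V$.*

(b) *For disjoint sets $D,E$ there is a linkage $(S,Z,T)$ of order $\kappa(D,E)$ with $S\subseteq D$, $T\subseteq E$ and $Z\cap(D\cup E)=\emptyset$.*

(c) *If $(S,Z,T)$ is a linkage and $S'\subseteq S$, then there is a linkage $(S',Z',T')$ with $Z'\subseteq Z$ and $T'\subseteq T$.*

We call the linkage in (c) a *restriction*. By symmetry, a linkage can be restricted to a subset of either end.

*Proof:* (a) The rows in $(S\cup Z)\cap A$ are independent on the columns $Z\cup T$. Separating the columns inside $A$ from those outside gives
$$|S\cap A|+|Z\cap A|\le|Z\cap A|+|T\cap A|+\rho(A).$$
The same holds with $S$ and $T$ exchanged.

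(b) Let $k=\kappa(D,E)$, and choose a minimal set $U$ with $\kappa_{G[U]}(D,E)\ge k$. Put $S=U\cap D$, $T=U\cap E$ and $Z=U\setminus(D\cup E)$. A *witness* for $v\in Z\cup T$ is a set $A$ such that
$$S\subseteq A\subseteq(S\cup Z)\setminus\{v\}\quad\text{and}\quad \mathrm{rk}\big(A,U\setminus(A\cup\{v\})\big)<k.$$
By the minimality of $U$, every such $v$ has a witness $A$. Since $\mathrm{rk}(A,U\setminus A)\ge k$, this rank equals $k$. Moreover, on the rows $A$, the column $v$ is not spanned by the other columns in $U\setminus A$.

Suppose that a non-trivial linear combination of the columns $Z\cup T$ vanishes on the rows $S\cup Z$, and let $C$ be its support. Choose $v\in C$ and a witness $A$ for $v$ with $|A|$ as small as possible. By the previous paragraph there is a vertex $w\in C\cap A$. Let $A'$ be a witness for $w$. Applying (R2) to $(A,U\setminus A)$ and $(A',U\setminus(A'\cup\{w\}))$, we get
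$$\mathrm{rk}\big(A\cap A',\,U\setminus((A\cap A')\cup\{w\})\big)\le 2k-1-\rho_{G[U]}(A\cup A')\le k-1.$$
So $A\cap A'$ is a witness for $w$. It is smaller than $A$, a contradiction.

Thus $\mathrm{rk}(S\cup Z,Z\cup T)=|Z\cup T|$. Exchanging $D$ and $E$ shows that this rank also equals $|S\cup Z|$. Hence $(S,Z,T)$ is a linkage. Its order is at least $\rho_{G[U]}(S)\ge k$, and at most $k$ by (a).

(c) In $G[S\cup Z\cup T]$ we have $\kappa(S,T)=|S|$ by (a). By (1), after deleting $S\setminus S'$ we have $\kappa(S',T)=|S'|$. Now apply (b). □

A *basis* of a set $A$ is a set $R\subseteq A$ that indexes a basis of the row space of $M[A,V\setminus A]$. This notion is $\mathrm L$-definable, and $|R|=\rho(A)$.

**Lemma 5** *Suppose that $S\subseteq A$ is linked to $T\subseteq V\setminus A$ and that $|S|=\rho(A)$. Then every basis $R$ of $A$ is linked to $T$.*

*Proof:* Let $R\subseteq A'\subseteq V\setminus T$. On the columns outside $A\cup A'$, the rows of $A$ are spanned by those of $R$. Hence $\rho(A')\ge\rho(A\cup A')\ge|S|$. So $\kappa(R,T)=|R|=|T|$, and Lemma 4(b) applies. □

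**3.3. Well-linked sets.** A set $W$ is *well-linked* if $\rho(A)\ge\min(|W\cap A|,|W\setminus A|)$ for all $A\subseteq V$. Subsets of $W$ are then well-linked, and disjoint subsets of $W$ of equal size are linked. As in the recent work of Duron, Mählmann and Toruńczyk [7], these sets are the only obstruction to small clique-width that we use.

**Theorem 6 (Oum and Seymour [14])** *The graphs of a class of unbounded clique-width contain arbitrarily large well-linked sets.*

This is proved in [14] for the general setting. It carries over to the sparse setting, where all ranks are at least as large as over $\mathrm{GF}(2)$.

Let $W$ be well-linked and of size $3\theta$, where $\theta\ge1$. For $X\subseteq V$ put
$$r(X)=\min\Big(\{\theta\}\cup\{\rho(A)\mid X\subseteq A\subseteq V,\ |A\cap W|\le2\theta\}\Big).$$
This is the familiar matroid of a tangle [16]. Note that if $r(X)<\theta$, then there is a set $A\supseteq X$ with $\rho(A)=r(A)=r(X)$.

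**Lemma 7** *The function $r$ is the rank function of a matroid on $V$. Furthermore:*

(a) *$r(W')=\min(|W'|,\theta)$ for $W'\subseteq W$. In particular, $r(V)=\theta$.*

(b) *$\rho(A)\ge\min(r(A),r(V\setminus A))$ for all $A$. Hence $\kappa(D,E)\ge\min(r(D),r(E))$ for disjoint $D,E$, and disjoint independent sets of equal size are linked.*

*Proof:* If $|A\cap W|\le2\theta$ and $\rho(A)<\theta$, then $|W\setminus A|>\rho(A)$, and so $|A\cap W|\le\rho(A)$.

Clearly $r$ is monotone, $r(\emptyset)=0$, and $r(\{v\})\le1$. The submodular inequality for $X,Y$ is trivial if $r(X)=\theta$ or $r(Y)=\theta$. Otherwise let $A$ and $B$ attain the two minima. By the first observation each contains fewer than $\theta$ elements of $W$. So $A\cup B$ and $A\cap B$ are admissible for $X\cup Y$ and $X\cap Y$, and the inequality follows from the one for $\rho$.

The same observation gives (a). Part (b) holds because $A$ or its complement contains at most $2\theta$ elements of $W$. □

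Call a class $K$ *rich* if for every $m$ there are a graph $G\in K$, a well-linked set of size $3\theta$ in $G$ for some $\theta$, and $m$ vertices of $G$ such that any two of them, $x$ and $x'$, satisfy
$$r\big(N(x)\oplus N(x')\big)\ge m.$$
Sections 5 and 6 deal with classes that are not rich and with rich classes, respectively.

## 4. Arithmetic on cuts

Let $G$ be a graph with a well-linked set $W$. A *numeral* is a set that is linked to a subset of $W$. By Lemma 4(c), subsets of numerals are numerals.

Let $\alpha(X,y,\bar z)$ be an $\mathrm L$-formula, and let $\bar c$ be a tuple of vertices. A set $A$ is *feasible* for a vertex $v$ if $G\models\alpha(A,v,\bar c)$. We say that $v$ *represents* the number $a$ if

- **(N1)** some set $A$ that is feasible for $v$ has $\rho(A)=a$, and
- **(N2)** every set $A$ that is feasible for $v$ contains a numeral of size $a$ that is linked to a subset of $V\setminus A$.

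By Lemma 4(a), the number $a$ is then the minimum of $\rho$ on the feasible sets.

An $\mathrm L$-formula $\eta(u,v,\bar Y)$ *displays* a pair $(a,b)$ if, for some choice of the sets $\bar Y$, it defines on some numeral an equivalence relation with $b$ classes, all of size $a$. A sequence $a_1,\dots,a_n$ of positive integers is *steep* if each term exceeds the sum of the earlier terms.

**Lemma 8** *Let $K$ be a class of graphs, and let $\alpha,\eta$ be $\mathrm L$-formulas. Suppose that for every steep sequence $a_1,\dots,a_n$ there are a graph $G\in K$, a well-linked set $W$ with $|W|\ge3a_n$, and a tuple $\bar c$ such that*

(i) *each $a_i$ is represented by a vertex, and*

(ii) *$\eta$ displays every pair $(a,b)$ of positive integers with $ab\le a_n$.*

*Then some $\mathrm L$-formula $\varphi(x,y,\bar z)$, with parameters $y,\bar z$, has unbounded VC-dimension on $K$.*

*Proof:* A *step* leads from a set to a set linked to it. Let $\mathrm{Eq}(X,X')$ say that $X'$ can be reached from $X$ in at most eight steps. This implies $|X|=|X'|$. Define two further formulas.

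- $\mathrm{Val}(X,y,\bar z)$ says that $X$ is a basis of a set feasible for $y$, and that every set $A$ feasible for $y$ contains a set $S$ that satisfies $\mathrm{Eq}(X,S)$ and is linked to a subset of $V\setminus A$. This implies that $|X|$ is the minimum of $\rho$ on the feasible sets.
- $\mathrm{Div}(X,X')$ says that there are $Q$ and $\bar Y$ such that $\mathrm{Eq}(X',Q)$ holds, $\eta(\cdot,\cdot,\bar Y)$ is an equivalence relation on $Q$, and each of its classes $Q'$ satisfies $\mathrm{Eq}(X,Q')$. This implies that $|X|$ divides $|X'|$.

None of these formulas mentions $W$. Let
$$\varphi(x,y,\bar z)=\exists X\exists X'\big(\mathrm{Val}(X,x,\bar z)\wedge\mathrm{Val}(X',y,\bar z)\wedge\mathrm{Div}(X,X')\big).$$

*Claim:* Let $G,W,\bar c$ be as in the hypothesis, and let $v,v'$ represent $a,a'\in\{1,\dots,a_n\}$. Then $G\models\varphi(v,v',\bar c)$ if, and only if, $a$ divides $a'$.

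The forward direction follows from the implications just noted. For the converse, observe that any two subsets of $W$ of the same size at most $a_n$ are two steps apart, since $W$ has a third subset of this size disjoint from both. Therefore $\mathrm{Eq}$ holds between any two sets of the same size at most $a_n$ that are each within three steps of a subset of $W$.

Let $A$ be given by (N1) for $v$, let $S\subseteq A$ and $T\subseteq V\setminus A$ be the linked sets given by (N2), and let $R$ be a basis of $A$. By Lemma 5 we can step from $R$ to $T$, then to $S$, and then to a subset of $W$. So $\mathrm{Eq}$ holds between $R$ and every numeral of size $a$. By (N2), $\mathrm{Val}(R,v,\bar c)$ holds. Choose $R'$ for $v'$ in the same way. If $a'=ab$, then a numeral displaying $(a,b)$ witnesses $\mathrm{Div}(R,R')$. This proves the claim.

It remains to use the standard fact that divisibility shatters sets of primes. Given $k$, choose a steep sequence of odd primes $p_1,\dots,p_k$. For each $I\subseteq\{1,\dots,k\}$ append a number $2^{e_I}\prod_{i\in I}p_i$, with $e_I$ large enough to keep the sequence steep. In the graph provided for this sequence, $k$ vertices representing $p_1,\dots,p_k$ form a shattered set. □

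## 5. Classes that are not rich

This case does not require the class to be hereditary.

**Theorem 9** *Let $K$ be a class of unbounded clique-width that is not rich. Then some $\mathrm L$-formula $\varphi(x,\bar y)$ has unbounded VC-dimension on $K$.*

The first step of the proof subtracts one of boundedly many typical neighborhoods from the neighborhood of each vertex. This device is familiar from first-order model checking on dense graphs [8]. Here the remainder has small rank, but it may have arbitrarily many elements.

*Proof:* Fix an $m\ge2$ for which the condition in the definition of richness fails. We verify the hypothesis of Lemma 8 with formulas that depend only on $m$. Let $a_1,\dots,a_n$ be steep, and put
$$\ell=a_n,\qquad g(j)=j+3m^22^j,\qquad h=g^{\ell}(1),\qquad s=dm+h,$$
where $g^\ell$ is the $\ell$-fold iterate of $g$. Note that $h>\ell$. By Theorem 6 there is a graph $G\in K$ with a well-linked set $W$ of size $3\theta$, where $\theta>2s+h$.

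Rank, independence and the closure operator $\mathrm{cl}$ now refer to the matroid $r$. Every independent set $S$ is a numeral, because $|S|\le\theta$ and so $W\setminus S$ contains an independent set of the same size.

*Step 1: A definable digraph.* Take a maximal set of vertices with $r(N(x)\oplus N(x'))\ge m$ for any two of them. It has fewer than $m$ elements. List them as $c_1,\dots,c_m$, with repetitions. For every $v$ there is an $i$ such that
$$r\big(N(v)\oplus N(c_i)\big)\le m. \tag{2}$$
If $N(c_i)\oplus N(c_j)$ has rank greater than $2m$, choose an independent subset $I_{ij}$ of it of size $2m+1$. Otherwise let $I_{ij}=\{c_1\}$.

Let $c(v)$ be the first vertex $c_j$ in the list such that $N(v)\oplus N(c_j)$ contains at most $m$ elements from each of the chosen sets. It exists, since the vertex $c_i$ in (2) qualifies. If $c(v)=c_j$, then $r(N(c_i)\oplus N(c_j))\le2m$. Otherwise the $2m+1$ elements of $I_{ij}$ would be covered by $N(v)\oplus N(c_i)$ and $N(v)\oplus N(c_j)$, each containing at most $m$ of them. Consequently the set
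$$O(v)=N(v)\oplus N(c(v))$$
has rank at most $3m$.

Consider the digraph with an arc from $v$ to each element of $O(v)$. It is defined by a quantifier-free formula depending only on $m$, with the vertices $c_i$ and the elements of the sets $I_{ij}$ as parameters. In the rest of the proof, a *path* is a directed path in this digraph, and its rank is the rank of its vertex set.

*Step 2: Paths of small rank.* We show that for every vertex $u$ there is a closed set $F(u)$ of rank at most $h$ that contains every path of rank at most $\ell$ starting at $u$.

Write $O(Y)=\bigcup_{v\in Y}O(v)$. Then
$$r\big(Y\cup O(Y)\big)\le g(r(Y)). \tag{3}$$
This is trivial if $r(Y)=\theta$. Otherwise choose $A\supseteq Y$ with $\rho(A)=r(A)=r(Y)=j$. For $v\in A$, the set $O(v)\setminus A$ is determined by $c(v)$ and the trace of $v$ on $V\setminus A$. By (R3) there are at most $m2^j$ such sets. Each has rank at most $3m$, and (3) follows.

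Let $F_0=\mathrm{cl}(\{u\})$, $F_{i+1}=\mathrm{cl}(F_i\cup O(F_i))$ and $F(u)=F_\ell$. By (3), $r(F(u))\le h$. Suppose that a path starting at $u$ leaves $F(u)$. For $0\le i\le\ell$, its first vertex outside $F_i$ lies in $F_{i+1}\setminus F_i$. As the sets $F_i$ are closed and nested, these $\ell+1$ vertices are independent. So the path has rank greater than $\ell$.

*Step 3: Paths of large rank.* We show that for every $Y$ with $r(Y)\le h$ there are vertices $z,z'$ such that some path from $z$ to $z'$ avoids $Y$, and every path from $z$ to $z'$ has rank greater than $\ell$.

By enlarging $Y$ we may assume that also $\rho(Y)\le h$. For $z\notin Y$, let $R(z)$ be the set of vertices reachable from $z$ by a path avoiding $Y$. Let $R$ be any union of such sets. For $v\in R$ we have $O(v)\subseteq R\cup Y$, so $v$ and $c(v)$ have the same trace on $V\setminus(R\cup Y)$. By (R4),
$$\rho(R)\le dm+\rho(Y)\le s.$$
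Lemma 7 now gives $r(R)\le s$ or $r(R)\ge\theta-s$.

Add the sets $R(z)$ one at a time. Their union grows from $\emptyset$ to $V\setminus Y$, which has rank at least $\theta-h>s$. At some point the rank jumps from at most $s$ to at least $\theta-s$. The set $R(z)$ added at this point has rank at least $\theta-2s>h$. Choose $z'\in R(z)\setminus F(z)$. By Step 2, the pair $z,z'$ is as required.

*Step 4: Representing numbers.* Apply Step 3 to $Y=\emptyset$, and call the resulting vertices $x,x'$. Apply it again to $Y=F(x)$ to obtain $z,z'$. Let $\alpha$ declare a set $A$ feasible for $v$ if

> $A$ contains a path from $x$ to $v$, and $V\setminus A$ contains a path from $z$ to $z'$.

This is an MSO-formula. Its parameters are $x,z,z'$ and those of Step 1.

For a vertex $v$ reachable from $x$, let $\delta(v)$ be the least rank of a path from $x$ to $v$. We have $\delta(x)\le1$ and $\delta(x')>\ell$, and $\delta$ increases by at most 1 along an arc. So each $a\in\{1,\dots,\ell\}$ equals $\delta(v)$ for some $v$. We check that this vertex represents $a$.

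Let $P$ be a path of rank $a$ from $x$ to $v$, and choose $A\supseteq P$ with $\rho(A)=r(A)=a$. By Step 2, $A\subseteq\mathrm{cl}(P)\subseteq F(x)$. Hence $A$ is feasible, and (N1) holds.

If $A$ is any feasible set, then $r(A)\ge a$ and $r(V\setminus A)>\ell$. Both sides contain independent sets of size $a$. These are numerals, and they are linked by Lemma 7(b). This proves (N2).

*Step 5: Displaying pairs.* Let $P$ be a path from $x$ to $x'$ with the fewest arcs. No arc jumps forward along $P$. Thus $u$ precedes or equals $v$ on $P$ if, and only if, every path from $x$ to $v$ within the vertex set of $P$ contains $u$. The order of $P$ is therefore MSO-definable from its vertex set and $\{x\}$.

Let $ab\le\ell$. Since $r(P)>\ell$, the path contains an independent set $Q$ of size $ab$. Split $Q$ into $b$ consecutive blocks of size $a$, and let $C$ be the set of first elements of the blocks. Let $\eta$ say that the same elements of $C$ precede or equal $u$ and $v$. With the sets $P$, $\{x\}$ and $C$, this formula displays $(a,b)$.

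The theorem now follows from Lemma 8. □

## 6. Rich classes

**Theorem 10** *Let $K$ be a rich hereditary class. Then some $\mathrm L$-formula $\varphi(x,\bar y)$ has unbounded VC-dimension on $K$.*

For vertices $x,x'$ let
$$\Delta(x,x')=\big(N(x)\oplus N(x')\big)\setminus\{x,x'\}.$$
The number represented by a vertex $v$ will be $\kappa(\Delta(v,x_*),\Delta(p,q))$, for three parameters $x_*,p,q$. To control these numbers we put the sets $\Delta(v,x_*)$ into a triangular arrangement.

**6.1. Fans and cascades.** A set $X$ of vertices is *homogeneous* if it induces a complete or an edgeless graph. In this case $\Delta(x,x')\cap X=\emptyset$ for all $x,x'\in X$.

An *$(m,k)$-fan* in $G$ is a pair $(X,T)$ of disjoint sets, with $X$ homogeneous, $|X|=m$ and $|T|=k$, such that for all distinct $x,x'\in X$ the set $T$ is disjoint from $\Delta(x,x')$ and is linked in $G-X$ to a subset of $\Delta(x,x')$.

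An *$(m,k)$-cascade* in $G$ consists of a homogeneous set $X=\{x_1,\dots,x_m,x_*\}$ of $m+1$ vertices, a set $T$ of size $k$, and linkages $(S_i,Z_i,T)$ in $G-X$ for $1\le i\le m$. Writing $\Delta_i=\Delta(x_i,x_*)$, we require:

- **(C1)** $S_i\subseteq\Delta_i$, and all vertices of $S_i$ have the same trace on $X$.
- **(C2)** $T\cup Z_i$ is disjoint from $\Delta_j$ for $j\ge i$, and $S_i$ is disjoint from $\Delta_j$ for $j>i$.

We say that the cascade is *on* $(X,T)$. The conditions imply that vertices from different sets $S_i$ have different traces on $X$. In particular, these sets are disjoint. They also imply
$$S_i\subseteq\Delta(x_i,x_j)\qquad\text{for } i<j. \tag{4}$$

**Lemma 11** *If $K$ is rich, then for all $m,k\ge1$ some graph in $K$ has an $(m,k)$-fan.*

*Proof:* Let $k_0=k+m^3$. Apply the definition of richness with a number $m_0\ge k_0+2$ that is sufficiently large in terms of $m$ and $k$. This gives $G$, $W$ and a set $X_0$ of $m_0$ vertices. Necessarily $\theta\ge m_0$. Fix $T_0\subseteq W$ of size $k_0$. By the pigeonhole principle and Ramsey's theorem, $X_0\setminus T_0$ contains a homogeneous set $X$ of $m$ vertices with the same trace on $T_0$.

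Let $x,x'\in X$ be distinct. Then $\Delta=\Delta(x,x')$ avoids $T_0$, and $r(\Delta)\ge k_0$. For $T'\subseteq T_0$, Lemma 7 gives $\kappa_G(\Delta,T')\ge|T'|$, and so $\kappa_{G-X}(\Delta,T')\ge|T'|-m$ by (1). By Lemma 4(b), after removing at most $m$ elements from $T'$ we obtain a set that is linked in $G-X$ to a subset of $\Delta$.

Starting with $T_0$, do this for each pair $x,x'$ in turn. At least $k$ vertices remain. Let $T$ consist of $k$ of them, and restrict all the linkages to $T$. □

**Lemma 12** *Let $(X,T)$ be a $(2^m,k2^{m2^m})$-fan in $G$. Then $G$ has an $(m,k)$-cascade on a pair $(X',T')$, with $X'\subseteq X$ and $T'\subseteq T$, whose linkages avoid $T\setminus T'$.*

*Proof:* We construct sets $X=X_0\supseteq\dots\supseteq X_m$ with $|X_i|\ge2^{m-i}$, and sets $T=T_0\supseteq\dots\supseteq T_m$ with $|T_i|\ge|T_{i-1}|/2^{|X|}$.

In round $i$, let $U_i$ be the union of the sets $\Delta(x,x')$ for $x,x'\in X_{i-1}$. It avoids $X\cup T$. Let $G_i=G-X-(T\setminus T_{i-1})$. Restricting a linkage of the fan shows that $\kappa_{G_i}(U_i,T_{i-1})=|T_{i-1}|$. By Lemma 4(b), there is a linkage $(S,Z,T_{i-1})$ in $G_i$ with $S\subseteq U_i$ and $Z\cap U_i=\emptyset$.

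Choose $S'\subseteq S$ of size at least $|S|/2^{|X|}$ whose vertices have a common trace on $X$. Restrict the linkage to $S'$, and let $T_i$ be its other end. Since $S'\subseteq U_i$, the common trace splits $X_{i-1}$ into two non-empty parts. Let $X_i$ be a part of maximum size, and choose $x_i$ in the other part.

Finally choose $x_*\in X_m$ and $T'\subseteq T_m$ of size $k$. Restrict the linkage from round $i$ to $T'$, obtaining $(S_i,Z_i,T')$. Condition (C1) holds by the choice of $x_i$. For $j\ge i$ we have $\Delta_j\subseteq U_i$, so $\Delta_j$ avoids $T'\cup Z_i$. For $j>i$ both $x_j$ and $x_*$ lie in $X_i$, so $\Delta_j$ avoids $S_i$. This is (C2). □

By using Lemma 12 twice, we can make the set $T$ definable.

**Lemma 13** *Let $K$ be rich and hereditary. For all $m,k\ge1$ there are a graph $G\in K$, an $(m,k)$-cascade on a pair $(X,T)$ in $G$, and vertices $p,q\notin X$ such that $X\cup\{p,q\}$ is homogeneous and $\Delta(p,q)=T$.*

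*Proof:* It suffices to prove the statement, for all $m$ and $k$, with a fan in place of the cascade. We can then apply Lemma 12 to a sufficiently large such fan and delete $T\setminus T'$.

Let $e=2m+1$. By Lemmas 11 and 12, some graph in $K$ has an $(e,k2^m)$-cascade, say on $(X_0,T_0)$. Delete all vertices that belong neither to $X_0$ nor to one of its linkages. Put $p=x_e$ and $q=x_*$. By (C1) and (C2), we now have $\Delta(p,q)=S_e$.

Each of $x_1,\dots,x_{2m}$ is adjacent to all vertices of $S_e$ or to none. Let $X$ consist of $m$ of them that are of the same kind. Then $S_e$ avoids $\Delta(x,x')$ for $x,x'\in X$.

*Claim:* Let $T'\subseteq S_e$ and $i<e$. Then there is a linkage $(T'',Z,S)$ avoiding $X_0$ such that $T''\subseteq T'$, $|T''|\ge|T'|/2$, $S\subseteq S_i$ and $Z\cap S_e=\emptyset$.

To see this, restrict the $e$th linkage to $T'$, and let $Y\subseteq T_0$ be its other end. Restrict the $i$th linkage to $Y$, and let $S'\subseteq S_i$ be its other end. Let $H$ be the subgraph induced by these two restrictions. It avoids $X_0$ and meets $S_e$ only in $T'$. If $T'\subseteq A\subseteq V(H)\setminus S'$, then Lemma 4(a), applied to the two restrictions, gives
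$$\rho_H(A)\ge|T'|-|Y\cap A|\qquad\text{and}\qquad\rho_H(A)\ge|Y\cap A|.$$
Thus $\kappa_H(T',S')\ge|T'|/2$, and the claim follows from Lemma 4(b).

Starting with $T'=S_e$, apply the claim successively for the $m$ indices $i$ with $x_i\in X$, each time replacing $T'$ by $T''$. Choose a set $T$ of $k$ remaining vertices, restrict the $m$ linkages to $T$, and delete $S_e\setminus T$. The linkages survive, so $(X,T)$ is a fan by (4). The resulting graph belongs to $K$, and in it $\Delta(p,q)=T$. □

**6.2. Prescribing connectivities.** The next lemma turns a triangular system of lower bounds into exact values.

**Lemma 14** *Let $a_1,\dots,a_n$ be steep, let $T\subseteq V$, and let $E_1,\dots,E_n\subseteq V\setminus T$. Put $U_i=E_1\cup\dots\cup E_i$, with $U_0=\emptyset$, and suppose that*
$$\kappa_{G-U_{i-1}}(E_i,T)\ge a_i\qquad\text{for }1\le i\le n.$$
*Then by deleting vertices of $U_n$ one can obtain a graph $H$ with $\kappa_H(E_i,T)=a_i$ for all $i$.*

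*Proof:* We proceed in stages $i=1,\dots,n$, deleting only vertices of $E_i$ in stage $i$. Let $H$ denote the current graph, and let $f=\kappa_H(\cdot,T)$. At the start of stage $i$ we have $f(E_j)=a_j$ for $j<i$. Since only vertices of $U_{i-1}$ have been deleted, we also have $f(E_i)\ge a_i$.

Suppose that $f(E_i)>a_i$. As $f(U_{i-1})\le a_1+\dots+a_{i-1}<a_i$, some remaining vertex $v\in E_i$ lies outside the closure of $U_{i-1}$ in the matroid $f$. Then $f(E_j\cup\{v\})=a_j+1$ for all $j<i$. By (1), deleting $v$ leaves the values $f(E_j)$ for $j<i$ unchanged, and it lowers $f(E_i)$ by at most 1. Repeat this as long as $f(E_i)>a_i$. The graph is finite, so the process stops, and then $f(E_i)=a_i$. □

*Proof of Theorem 10:* We verify the hypothesis of Lemma 8. Let $\alpha$, with parameters $x_*,p,q$, declare a set $A$ feasible for $v$ if
$$\Delta(v,x_*)\subseteq A\quad\text{and}\quad A\cap\Delta(p,q)=\emptyset.$$
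Let $\eta(u,v,Y)$ say that $u$ and $v$ have the same trace on $Y$.

Given a steep sequence $a_1,\dots,a_n$, put $k=3a_n$ and $e=2^{k+1}$. Take $G\in K$, an $(e+n,k)$-cascade on $(X,T)$, and vertices $p,q$ as in Lemma 13. For $1\le i\le n$ let
$$v_i=x_{e+n+1-i},\qquad E_i=\Delta(v_i,x_*).$$
By (C2), these sets avoid $T$, and the linkage with index $e+n+1-i$ avoids $E_1,\dots,E_{i-1}$. This linkage has order $k\ge a_i$ and joins a subset of $E_i$ to $T$. So Lemma 14 gives an induced subgraph $H\in K$ with
$$\kappa_H(E_i,T)=a_i\qquad\text{for }1\le i\le n. \tag{5}$$
Only vertices from the sets $E_i$ were deleted. By homogeneity and (C2), the graph $H$ still contains $X$, $p$, $q$, $T$ and the first $e$ linkages. From now on we work in $H$.

*The set $T$ is well-linked.* Let $A\subseteq V(H)$. We may assume that $\rho(A)<k$ and, passing to the complement if necessary, that $A$ contains at least $2^k$ of the vertices $x_1,\dots,x_e$. By (R3), two of these, say $x_i$ and $x_j$ with $i<j$, have the same trace on the complement of $A$. By (4), $S_i\subseteq A$. Lemma 4(a) gives $\rho(A)\ge|S_i|-|T\cap A|=|T\setminus A|$, as required. We take $W=T$, which has size $3a_n$.

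*The vertex $v_i$ represents $a_i$.* Since $\Delta(p,q)=T$, condition (N1) follows from (5). By (5) and Lemma 4(b), a subset of $E_i\cap V(H)$ of size $a_i$ is linked to a subset of $T$. This numeral witnesses (N2) for every feasible set.

*The formula $\eta$ displays $(a,b)$ whenever $ab\le a_n$.* We have $b\le e$, and each of the disjoint sets $S_1,\dots,S_b$ has rank $k\ge ab$ in the matroid $\kappa_H(\cdot,T)$. So we can successively choose $a$ elements from each of them such that the set $Q$ of all chosen elements is independent. By Lemma 4(b), $Q$ is a numeral. With $Y=X$, the classes of $\eta$ on $Q$ are the sets $Q\cap S_i$.

Lemma 8 completes the proof. □

## 7. The characterizations

*Proof of Theorem 2:* Statement 1 implies statement 2 by Theorem 1, and statement 2 trivially implies statement 3. Suppose that $K$ has unbounded clique-width, and work in the general setting. Apply Theorem 10 if $K$ is rich and Theorem 9 otherwise. In both cases statement 3 fails. □

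*Proof of Theorem 3:* Bounded tree-width is sufficient by [9, Corollary 18]. Suppose that $K$ has unbounded tree-width. We first find a hereditary subclass $K'$ of bounded degeneracy and unbounded tree-width.

If $K$ has bounded degeneracy, take $K'=K$. Otherwise $K$ contains graphs of arbitrarily large minimum degree. Kühn and Osthus [11] proved that, for every graph $F$ and every $t$, each graph of sufficiently large average degree without a subgraph $K_{t,t}$ contains an induced subdivision of $F$. So $K$ contains a subdivision of every wall. We can then take for $K'$ the graphs in $K$ of maximum degree at most 3.

By a theorem of Gurski and Wanke [10], a class of bounded clique-width without $K_{t,t}$ as a subgraph has bounded tree-width. Hence $K'$ has unbounded clique-width. Now apply Theorem 9 or Theorem 10 to $K'$ in the sparse setting, where $\mathrm L=\mathrm{MSO}$. □

The sample size needed for PAC learning is bounded from above and below in terms of the VC-dimension [1]. Together with Theorems 1 and 2, this gives the following.

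**Corollary 15** *For a hereditary class $K$ of graphs, each of the following is equivalent to bounded clique-width.*

1. *For every CMSO-formula $\varphi$, the concept classes $\mathcal C(\varphi,G)$ with $G\in K$ are PAC-learnable with a sample size that depends on the accuracy and the confidence, but not on $G$.*
2. *Every CMSO-formula has bounded VC-dimension on the expansions of the graphs in $K$ by any fixed number of unary relations.*

*In particular, on a hereditary class, adding colors does not affect whether all CMSO-formulas have bounded VC-dimension.*

**Remark 16** Theorem 3 contains the converse for subgraph-closed classes [9, Corollary 20]. Indeed, a subgraph-closed class that contains every $K_{t,t}$ contains all bipartite graphs, and then adjacency itself has unbounded VC-dimension.

Theorem 2 also gives a new route to the result of Courcelle and Oum [4]. Let $K$ be any class of unbounded clique-width, and apply the theorem to its hereditary closure. Use colors to mark an induced subgraph, the fixed parameters, a shattered set, and a suitable set of values for $y$. A fixed $\mathrm{C_2MSO}$-formula then defines every bipartite graph, and hence every grid, in a colored member of $K$.

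## 8. Conclusions

On hereditary graph classes, the condition of Grohe and Turán is necessary as well as sufficient for bounded VC-dimension of CMSO. The same is true for MSO if some complete bipartite subgraph is excluded. These results concern the number of examples needed for learning and make no claim about running time.

The main question left is whether parity can be removed from Theorem 2. Our proof uses it only in (R5), to express linear independence. It would also be interesting to extend the theorem from graphs to relational structures. Finally, in the general setting a single formula works for all rich hereditary classes, whereas the formula of Theorem 9 depends on the class. We do not know whether one formula has unbounded VC-dimension on every hereditary class of unbounded clique-width.

## References

[1] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

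[2] S. Braunfeld and M.C. Laskowski. Existential characterizations of monadic NIP. arXiv:2209.05120, 2022.

[3] B. Courcelle. The monadic second-order logic of graphs XIV: uniformly sparse graphs and edge set quantifications. *Theoretical Computer Science*, 299:1–36, 2003.

[4] B. Courcelle and S. Oum. Vertex-minors, monadic second-order logic, and a conjecture by Seese. *Journal of Combinatorial Theory, Series B*, 97:91–126, 2007.

[5] A. Dawar and A. Sankaran. MSO undecidability for hereditary classes of unbounded clique-width. arXiv:2011.02894, 2020.

[6] J. Dreier, N. Mählmann, and S. Toruńczyk. Flip-breakability: a combinatorial dichotomy for monadically dependent graph classes. In *Proceedings of STOC 2024*, pages 1550–1560, 2024.

[7] J. Duron, N. Mählmann, and S. Toruńczyk. Hereditary 2-WQO graph classes have bounded clique-width. arXiv:2607.10939, 2026.

[8] J. Gajarský, P. Hliněný, D. Lokshtanov, J. Obdržálek, and M.S. Ramanujan. A new perspective on FO model checking of dense graph classes. In *Proceedings of LICS 2016*, pages 176–184, 2016.

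[9] M. Grohe and Gy. Turán. Learnability and definability in trees and similar structures. *Theory of Computing Systems*, 37:193–220, 2004.

[10] F. Gurski and E. Wanke. The tree-width of clique-width bounded graphs without $K_{n,n}$. In *Proceedings of WG 2000*, volume 1928 of *Lecture Notes in Computer Science*, pages 196–205, 2000.

[11] D. Kühn and D. Osthus. Induced subdivisions in $K_{s,s}$-free graphs of large average degree. *Combinatorica*, 24:287–304, 2004.

[12] N. Mählmann. Forbidden induced subgraphs for bounded shrub-depth and the expressive power of MSO. In *Proceedings of ICALP 2025*. Full version: arXiv:2501.13903.

[13] S. Oum. Rank-width and vertex-minors. *Journal of Combinatorial Theory, Series B*, 95:79–100, 2005.

[14] S. Oum and P.D. Seymour. Approximating clique-width and branch-width. *Journal of Combinatorial Theory, Series B*, 96:514–528, 2006.

[15] A. Paszke and M. Pilipczuk. VC density of set systems definable in tree-like graphs. In *Proceedings of MFCS 2020*. Full version: arXiv:2003.14177.

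[16] N. Robertson and P.D. Seymour. Graph minors X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52:153–190, 1991.

[17] D. Seese. The structure of the models of decidable monadic theories of graphs. *Annals of Pure and Applied Logic*, 53:169–195, 1991.
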